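# Convergence Analysis of Belief Propagation with Safeguarded Momentum for Ferromagnetic Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in graphical models is often carried out by maximizing the Bethe free energy, a nonconcave objective, through local message passing. For ferromagnetic Ising models, belief propagation (BP) is known to reach the optimal value within $\varepsilon$ per vertex in $O(\varepsilon^{-2})$ rounds on sparse graphs, and to need $\Omega(\varepsilon^{-1/2})$ rounds at a critical temperature. How many rounds the problem itself requires has been open. We settle this question up to logarithmic factors for models of bounded width. We combine BP with momentum under a safeguard that is tested edge by edge, and prove that $O(\varepsilon^{-1/4}\log^5(1/\varepsilon))$ rounds suffice on every graph, independently of its size and degrees. The analysis rests on a Łojasiewicz-type inequality for the Bethe free energy that is uniform across phase transitions, and on a proof that linearized BP is controlled by its symmetric part. We also show that every local algorithm needs $\Omega(\varepsilon^{-1/4})$ rounds.

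## 1. Introduction

An Ising model on a graph $G=(V,E)$ with $n$ vertices gives $\sigma\in\{\pm1\}^V$ probability proportional to $\exp(\sum_{ij\in E}J_{ij}\sigma_i\sigma_j+\sum_ih_i\sigma_i)$. Its Bethe approximation is the problem

$$
\Phi^*=\max_q\ \Phi(q),\qquad \Phi(q)=\sum_{ij\in E}\Big(J_{ij}\mathbb E_{q_{ij}}[\sigma_i\sigma_j]-\mathrm{MI}(q_{ij})\Big)+\sum_{i\in V}\Big(h_i\mathbb E_{q_i}[\sigma_i]+\mathrm{Ent}(q_i)\Big).\tag{P}
$$

Here MI is mutual information and Ent is entropy. The maximum is over *pseudomarginals*: distributions $q_i$ of single spins, and distributions $q_{ij}$ of adjacent pairs with marginals $q_i$ and $q_j$.

The standard method for (P) is BP, shown in Algorithm 1. It uses $\theta_{ij}=\tanh J_{ij}$ and $F_{ij}(u)=\operatorname{artanh}(\theta_{ij}\tanh u)$, and $\partial i$ is the set of neighbors of $i$.

> **Algorithm 1: BP**
>
> **Input:** $a_{ij}=J_{ij}$ on every directed edge.
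>
> **Repeat:** $a_{ij}\leftarrow F_{ij}\big(h_i+\sum_{k\in\partial i\setminus j}a_{ki}\big)$ on all directed edges in parallel.

For ferromagnets ($J,h\ge0$), Koehler (2019) proved that the BP estimate of $\Phi^*$ after $t$ rounds has error at most $\sqrt{8|E|n(1+\|J\|_\infty)/t}$. He also showed that the error can be $\Omega(n/t^2)$. On sparse graphs, BP therefore needs between $\varepsilon^{-1/2}$ and $\varepsilon^{-2}$ rounds to reach error $\varepsilon n$. To our knowledge, no local algorithm was known to pass the $\varepsilon^{-1/2}$ barrier, and no lower bound was known for local algorithms in general.

Momentum is the natural remedy for slow convergence, but (P) is nonconcave, and extrapolation may leave the region in which BP behaves well. Li, Zhou, Liang and Varshney (2017) analyzed a way around this for nonconvex proximal gradient methods. Their extrapolated point is only a proposal, which is kept if it passes a descent test. The accepted sequence is then monotone, and a Kurdyka–Łojasiewicz (KŁ) inequality turns its progress into a rate. In their variance-reduced method, the test follows a whole inner loop.

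This paper carries that design over to message passing and uses it to determine the round complexity of (P). Three obstacles arise. A comparison of function values is not a local operation. The constants in the KŁ inequality usually depend on the instance. Finally, BP is not a gradient step, and its linearization is a non-normal operator that can have complex eigenvalues.

### 1.1. Main Contributions

We give a safeguarded accelerated BP algorithm, SABP, that finds pseudomarginals within $\varepsilon n$ of $\Phi^*$ in $O(\varepsilon^{-1/4}\log^5(1/\varepsilon))$ rounds (Theorem 1). This improves the known exponent from $2$ to $1/4$, which BP itself cannot attain. The bound does not depend on $n$ or on the degrees.

We prove a Łojasiewicz-type inequality for (P) whose constant depends only on the width of the model (Theorem 2). It holds at critical temperatures as well.

We prove that the skew part of linearized BP is bounded by its symmetric part up to a logarithmic factor (Theorem 3). This is what allows momentum to work.

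We show that every local algorithm needs $\Omega(\varepsilon^{-1/4})$ rounds, even with randomness, identifiers and unbounded messages (Theorem 4). The optimal error per vertex after $t$ rounds is thus $t^{-4}$, up to logarithms.

### 1.2. Comparison to Related Work

**Convergence of BP:** Yedidia, Freeman and Weiss (2005) identified BP fixed points with stationary points of (P). Tatikonda and Jordan (2002) and Mooij and Kappen (2007) proved convergence for weak interactions. Dembo and Montanari (2010) used monotonicity and concavity to treat ferromagnets with fields bounded away from zero. The closest work is Koehler (2019), which removes that restriction and whose optimality result we use. His bound covers models of any width, whereas our constants depend on the width.

**Nonlocal algorithms:** For ferromagnets, (P) can be approximated in polynomial time by discretization and submodular minimization (Korč et al., 2012; Weller and Jebara, 2013), or by convex programming (Koehler, 2019). These methods do not bound the number of message-passing rounds.

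**Safeguarded momentum:** Descent tests for nonconvex momentum methods appear in Li and Lin (2015) and Yao and Kwok (2016). Li et al. (2017) proved KŁ rates for the second method, of the same order as those without momentum. Our test is local, and our rate is faster than that of the underlying iteration.

**Linear algebra of message passing:** The relation between linearized BP and non-backtracking operators is due to Watanabe and Fukumizu (2009). The edge-reversal symmetry of these operators is used by Bordenave et al. (2015). Rebeschini and Tatikonda (2017) accelerated message passing for the quadratic consensus problem. Preconditioning by the symmetric part goes back to Concus and Golub (1976), and our iteration for strongly monotone equations to Zarantonello (1960).

## 2. Preliminaries and Assumptions

We write $e=(i,j)$ for a directed edge and $\bar e=(j,i)$ for its reversal. Sums over $e$ run over directed edges. Products, quotients and inequalities between vectors are coordinatewise.

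**Definition 1 (Messages and residual).** For a message vector $a\ge0$, let

$$
u_{ij}=h_i+\sum_{k\in\partial i\setminus j}a_{ki},\qquad H_i=h_i+\sum_{k\in\partial i}a_{ki},\qquad T(a)_e=F_e(u_e),\qquad g(a)=a-T(a).
$$

We call $g(a)$ the residual. The BP fixed points are its zeros.

**Definition 2 (Beliefs and dual value).** The beliefs of $a$ are $p_i(\sigma_i)\propto e^{H_i\sigma_i}$ and $p_{ij}(\sigma_i,\sigma_j)=e^{J_{ij}\sigma_i\sigma_j+u_{ij}\sigma_i+u_{ji}\sigma_j}/Z_{ij}$. Its dual value is

$$
\Psi(a)=\sum_{ij\in E}\log Z_{ij}-\sum_i(|\partial i|-1)\log(2\cosh H_i).
$$

The mean of $\sigma_i$ under $p_{ij}$ is $\tanh(u_{ij}+F_{ji}(u_{ji}))=\tanh(H_i-g_{ji})$. Since $\sum_ju_{ij}=(|\partial i|-1)H_i+h_i$, all pseudomarginals $q$ satisfy

$$
\Phi(q)=\Psi(a)-\sum_{ij\in E}\mathrm{KL}(q_{ij}\|p_{ij})+\sum_i(|\partial i|-1)\mathrm{KL}(q_i\|p_i).\tag{1}
$$

At a fixed point the beliefs are pseudomarginals, and $\Phi(p)=\Psi(a)$.

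**Fact 1 (Koehler, 2019, Theorem 1.3 with $t\to\infty$).** For a ferromagnet, the beliefs of the largest fixed point $a^*$, which is the limit of Algorithm 1, maximize $\Phi$. Hence $\Phi^*=\Psi(a^*)$.

**Definition 3 (Local algorithm).** In a $t$-round algorithm, the output of a vertex depends only on global parameters such as $n$ and $\varepsilon$, and on its radius-$t$ ball. The ball includes couplings, fields, identifiers and private random bits. The algorithm's estimate of $\Phi^*$ is the sum of the outputs.

An algorithm that outputs pseudomarginals $q$ gives the estimate $\Phi(q)$ with one more round.

**Assumption 1.** The model is ferromagnetic, with $J_{ij}>0$ on $E$ and $h\ge0$. Its width $\max_i(h_i+\sum_jJ_{ij})$ is at most $\lambda$.

This covers bounded-degree models with bounded parameters, and dense models with couplings of order $1/n$. Below, $C$ and $c$ are positive constants that depend only on $\lambda$, and $x\asymp y$ means $cy\le x\le Cy$. We put $\Lambda=\log(1/\varepsilon)$ and assume that $\varepsilon$ is below a constant depending on $\lambda$.

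## 3. Main Results

This section presents the algorithm, the two inequalities behind its analysis, and the lower bound. The proofs are in the supplementary materials.

### 3.1. Convergence Analysis

SABP works in stages, and each stage tries to shrink the residual by a fixed fraction. Let $\eta,\tau$ be small constants and let $\gamma=\sqrt\varepsilon$. Given the current messages $a$, with residual $g$, define

$$
\mu_i=\operatorname{sech}^2H_i,\qquad \chi_{ij}=F'_{ij}(u_{ij})\operatorname{sech}^2(H_j-g_{ij}),\qquad w_{ij}=\chi_{ij}/\mu_j,
$$

$$
(P\phi)_{ij}=\frac{w_{ij}}{a_{ij}}\sum_{k\in\partial i\setminus j}a_{ki}\phi_{ki},\qquad (R\phi)_e=\phi_{\bar e},\qquad S=I-\tfrac12(P+RPR).
$$

At a fixed point, $P$ is the Jacobian of BP in relative coordinates. Let $\bar\phi$ denote $\phi$ clipped to $[0,\eta]$, and set

$$
\mathcal G(\phi)=\phi-P(\phi-\bar\phi)-\frac{T(a)-T(a(1-\bar\phi))}{a}.
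$$

When $\phi=\bar\phi$, the trial messages $a(1-\phi)$ have residual $g-a\,\mathcal G(\phi)$.

To *freeze* an edge $ij$ means to delete it, add $a_{ji}$ to $h_i$, and add $a_{ij}$ to $h_j$. This leaves $H$, and the values of $u$ and $g$ on all other edges, unchanged.

> **Algorithm 2: Safeguarded accelerated BP (SABP)**
>
> **Input:** $\varepsilon,\lambda$.
>
> Set $h\leftarrow h+\varepsilon$ and $a\leftarrow(1+\tau/2)J$. Repeat $a\leftarrow T(a)+\tau J/2$ for $K_0$ rounds.
>
> **For** each of $K_1$ stages:
>
> 1. Set $g=g(a)$, $m=g-\gamma a$ and $\phi=0$. Form $P$, $S$ and $\mathcal G$ at $a$.
> 2. Repeat $K_2$ times:
>    - Set $r=\mathcal G(\phi)-\eta m/a$ and $x=y=0$.
>    - (*Momentum*) Repeat $K_3$ times: $x'=y-\frac12(Sy-r)$, $\ y\leftarrow x'+\beta(x'-x)$, $\ x\leftarrow x'$.
>    - Set $\phi\leftarrow\phi-x/(8L^2)$.
> 3. Set $a\leftarrow a(1-\bar\phi)$.
> 4. (*Safeguard*) Keep an edge if $|g(a)_e-(g-\eta m)_e|\le\eta m_e/2$ in both directions. Otherwise freeze it.
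>
> **Output:** $q_i=p_i$. On frozen edges, $q_{ij}=p_i\otimes p_j$. On the other edges,
> $$q_{ij}=p_{ij}+\tfrac{\sigma_i}4\big(\tanh H_i-\tanh(H_i-g_{ji})\big)+\tfrac{\sigma_j}4\big(\tanh H_j-\tanh(H_j-g_{ij})\big),$$
> with all quantities evaluated at the final messages.

**Theorem 1.** *Under Assumption 1, there are parameters depending only on $\lambda$ and $\varepsilon$, with*

$$
K_0=O(1),\quad K_1,L=O(\Lambda),\quad K_2=O(\Lambda^3),\quad K_3=O(\varepsilon^{-1/4}\log\Lambda),\quad 1-\beta\asymp\varepsilon^{1/4},
$$

*such that SABP outputs pseudomarginals with $\Phi^*-\Phi(q)\le C\varepsilon n$. It is deterministic and takes $O(\varepsilon^{-1/4}\Lambda^5)$ rounds. Each round uses $O(1)$ real numbers per edge and $O(n+|E|)$ operations in total.*

The safeguard is what removes $n$ from the bound. The momentum loop is accurate only in mean square, so its proposal may be poor on a few edges. Each edge detects this by itself. On the edges that remain, messages and residuals decrease at every stage, and the rate is derived for this monotone sequence.

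For comparison, take a 3-regular graph with $\theta=1/2$ and $h=0$. There BP reduces to the scalar recursion $a\leftarrow a-\Theta(a^3)$, and its error per vertex is of order $t^{-2}$. Theorem 1 gives $t^{-4}$, up to logarithms, on this and every other model of bounded width.

### 3.2. A Uniform Łojasiewicz Inequality

The next result plays the role of the KŁ property.

**Theorem 2.** *Let Assumption 1 hold with $h>0$, and let $0<\gamma\le c$. If $a\ge0$ and $0\le g(a)\le\gamma a$, then $\Phi^*-\Psi(a)\le C\gamma^2n$.*

The gap is thus bounded by the square of the largest relative residual, however close the model is to a phase transition. This explains the choice $\gamma=\sqrt\varepsilon$. A relative residual of $\gamma$ costs only $O(\varepsilon n)$, and keeping the residual above $\gamma a$ gives $S$ a spectral gap of order $\gamma$.

### 3.3. Symmetry of Linearized BP

Momentum exploits a gap $\gamma$ in about $\gamma^{-1/2}$ steps when the operator is symmetric, and $P$ is not. Define

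$$
\pi_{ij}=\mu_i\mu_ja_{ij}a_{ji}/\chi_{ij},\qquad \langle\phi,\psi\rangle=\sum_e\pi_e\phi_e\psi_e,\qquad \|\phi\|^2=\langle\phi,\phi\rangle,\qquad \|\phi\|_S^2=\langle\phi,S\phi\rangle.
$$

In this inner product the adjoint of $P$ is $RPR$. Hence $I-P=S+A$, where $A=\frac12(RPR-P)$ is skew.

**Theorem 3.** *Let Assumption 1 hold with $h\ge\varepsilon$, and let $a\ge0$ satisfy $0\le g(a)\le\tau J$. Then $\|\alpha\|\le C\Lambda\|\alpha\|_S$ whenever $R\alpha=-\alpha$. Moreover, for all $\phi$ and $\psi$,*

$$
|\langle\psi,A\phi\rangle|\le C\Lambda\|\psi\|_S\|\phi\|_S.
$$

The first inequality says that a slowly decaying perturbation must be nearly equal on the two directions of an edge. The second says that $S$ is a good preconditioner for $I-P$.

### 3.4. Lower Bound for Local Algorithms

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. For every $t\ge1$ and every $t$-round algorithm, there is a ferromagnet with maximum degree 3, zero field and width at most 3 on which the estimate of $\Phi^*$ has expected error at least $cn/t^4$.*

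The theorem applies to $\Phi(q)$ for locally computed pseudomarginals, and to the dual value of locally computed messages. So the exponent in Theorem 1 cannot be improved.

## 4. Conclusion

We determined the round complexity of the Bethe approximation for ferromagnets of bounded width: it is $\varepsilon^{-1/4}$, up to logarithmic factors. The upper bound combines momentum with a local safeguard and a uniform Łojasiewicz inequality. We have not optimized the logarithms or the dependence on the width. The analysis assumes exact arithmetic, and we make no claim about practical speed. Fields of mixed sign are not covered.

# Supplementary Materials

## A. Basic Estimates

Every model below has width at most $2\lambda+1$. In the estimates, messages satisfy $a\le2J$, so $u,H\le C$. From

$$
F'(u)=\frac{\theta}{1+(1-\theta^2)\sinh^2u}
$$

we see that $F$ is increasing and strictly concave on $[0,\infty)$, with $F'\le\theta$. For $0\le u\le C$,

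$$
F'\asymp J,\qquad F\asymp Ju,\qquad -(\log F')'\asymp u,\qquad F-uF'=\int_0^us|F''(s)|\,ds\ge cu^2F.\tag{2}
$$

The first lemma is the usual comparison principle for concave maps (Krasnosel'skii, 1964).

**Lemma 1.** *Let $h>0$, $a,a'\ge0$ and $s\ge1$. If $g(a')\ge0$ and $g(a)\le s\,g(a')$, then $a\le sa'$. For each $r\ge0$, the equation $g(a)=r$ has a unique nonnegative solution.*

*Proof.* We have $a'\ge T(a')>0$. Since $h>0$, concavity gives $T(va')<vT(a')$ for $v>1$. If $v=\max_ea_e/a'_e$ exceeded $s$, then

$$
a=T(a)+g(a)\le T(va')+s\,g(a')<va',
$$

which contradicts the choice of $v$. Uniqueness follows by taking $s=1$. Existence follows from Brouwer's theorem on the box $[r,r+J]$. ∎

**Lemma 2.** *Let $h>0$, $a\ge0$ and $0\le g\le\tau J$, where $\tau$ is small enough. Put $\kappa=g/a+u^2$. The following hold with constants independent of $\tau$.*

*(a) We have $\chi_e=\chi_{\bar e}$ and $\pi_e=\pi_{\bar e}\asymp a_ea_{\bar e}/J_e$. Moreover,*

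$$
1\le w/F'(u)\le e^{2g},\qquad g\le C\tau^{1/3}\kappa,\qquad P\mathbf 1\le wu/a\le1-c\kappa.
$$

*(b) The adjoint of $P$ is $P^*=RPR$, we have $\|P\|\le1$, and*

$$
\langle\psi,P\phi\rangle=\sum_i\mu_i\sum_{j,k\in\partial i,\ j\ne k}a_{ji}a_{ki}\psi_{ij}\phi_{ki}.\tag{3}
$$

*(c) We have $c\sum_e\pi_e(\kappa_e+\kappa_{\bar e})\phi_e^2\le\|\phi\|_S^2\le2\|\phi\|^2$ and $\||\phi|\|_S\le\|\phi\|_S$. Both $\|(I-P)\phi\|$ and $\|(I-P^*)\phi\|$ are at most $\sqrt2\|\phi\|_S$.*

*Proof.* (a) Since $H_j-g_{ij}=u_{ji}+F(u_{ij})$, the number $\chi_{ij}$ is the mixed derivative of $\log Z_{ij}$ in $u_{ij}$ and $u_{ji}$. It is therefore symmetric. Also $\mu\asymp1$ and $\chi\asymp J$, which gives the claim about $\pi$. The ratio $w_{ij}/F'(u_{ij})$ equals $\cosh^2H_j/\cosh^2(H_j-g_{ij})$, which lies in $[1,e^{2g_{ij}}]$.

Fix an edge and let $x=g/a\in[0,1]$. If $x\ge1/2$, then $g\le C\tau\le C\tau\kappa$. Otherwise $a\le2F(u)\le Cu$, so

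$$
g=g^{1/3}g^{2/3}\le C\tau^{1/3}(xu)^{2/3}\le C\tau^{1/3}\kappa.
$$

By (2), $1-uF'/a\ge x+c(1-x)u^2\ge c\kappa$. Hence $wu/a\le e^{2g}(1-c\kappa)\le1-c\kappa/2$ for small $\tau$.

(b) Equation (3) follows from $\pi_{ij}w_{ij}/a_{ij}=\mu_ia_{ji}$. Its right side is unchanged when $(\psi,\phi)$ is replaced by $(R\phi,R\psi)$, so $P^*=RPR$. Both $P$ and $P^*$ are nonnegative with row sums at most one. Schur's test gives $\|P\|\le1$.

(c) Put $v=\mathbf 1-P\mathbf 1\ge c\kappa$. Then

$$
\|\phi\|_S^2=\tfrac12\sum_{e,e'}\pi_eP_{ee'}(\phi_e-\phi_{e'})^2+\tfrac12\sum_e\pi_e(v_e+v_{\bar e})\phi_e^2.
$$

This gives the lower bound and the bound for $|\phi|$. The remaining claims follow from $\|P\|\le1$. For example, $\|\phi-P\phi\|^2\le2\|\phi\|^2-2\langle\phi,P\phi\rangle=2\|\phi\|_S^2$. ∎

Differentiating Definition 2 gives

$$
\frac{\partial\Psi}{\partial a_{ki}}=\sum_{j\in\partial i\setminus k}\big(\tanh(H_i-g_{ji})-\tanh H_i\big).\tag{4}
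$$

## B. Proof of Theorem 2

We compare the model with a slightly colder one. We also allow larger fields, which is needed later for frozen edges.

**Lemma 3.** *Let $h^+\ge h>0$, and let $T^+$ be the BP map with parameters $(\theta,h^+)$. Let $b$ be the fixed point of the model with parameters $(e^{3\gamma}\theta,h^+)$, and put $k=b-T^+(b)$.*

*(a) We have $2\gamma b\le k\le C\gamma b$.*

*(b) Suppose that $\sum_i((h_i^+-h_i)/h_i)^2\le C\gamma^2n$. In the model $(\theta,h)$, every $a$ with $0\le a\le b$ and $0\le g(a)\le k$ satisfies $\Phi^*-\Psi(a)\le C\gamma^2n$.*

*Proof.* (a) Convexity of $\operatorname{artanh}$ gives $b\ge e^{3\gamma}T^+(b)$, which is the lower bound. For the upper bound, put $x=\theta\tanh u$. Then $\partial F/\partial\log\theta=x/(1-x^2)\le CF$, and we integrate over an interval of length $3\gamma$.

(b) For $s\in[0,1]$, let $b^s$ be the fixed point for the parameters $(e^{3\gamma s}\theta,\ h+s(h^+-h))$. Then $b^0=a^*$ and $b^1=b$. Apply Lemma 2 to this model at $b^s$, where $g=0$ and $w=F'(u)$.

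Since $P\mathbf 1<1$, the implicit function theorem shows that $b^s$ is smooth in $s$. The vector $\phi=\partial_s\log b^s$ solves $(I-P)\phi=f$, where

$$
0\le f_{ij}\le C\big(\gamma+(h_i^+-h_i)/h_i\big).
$$

Here we used (2) and $b^s_{ij}\ge cJ_{ij}h_i$. Bounded width then gives $\sum_eJ_ef_e^2\le C\gamma^2n$.

Let $Y^2=\sum_e\pi_eu_eu_{\bar e}\phi_e^2$, and note that $\pi_e\asymp J_eu_eu_{\bar e}$. By Lemma 2(c) and Cauchy–Schwarz,

$$
cY^2\le\|\phi\|_S^2=\langle\phi,f\rangle\le CY\Big(\sum_eJ_ef_e^2\Big)^{1/2}.
$$

Thus $Y\le C\gamma\sqrt n$. A second use of Cauchy–Schwarz gives $\sum_e\pi_e|\phi_e|\le CY(\sum_eJ_e)^{1/2}\le C\gamma n$. Up to a constant, this bounds the derivative of $\sum_eb^s_eb^s_{\bar e}/J_e$ in $s$. Therefore

$$
\sum_e\frac{b_eb_{\bar e}-a^*_ea^*_{\bar e}}{J_e}\le C\gamma n.\tag{5}
$$

By Lemma 1, $a\ge a^*$. The residual is convex and vanishes at $a^*$, so it is at most $g:=g(a)$ on the segment from $a^*$ to $a$. Integrating (4) along this segment gives

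$$
\Psi(a^*)-\Psi(a)\le\sum_eg_{\bar e}\big(u_e(a)-u_e(a^*)\big)\le C\sum_e\frac{g_{\bar e}(a_e-a_e^*)}{J_e}.
$$

The last step uses $F'\asymp J$ and $T(a)-T(a^*)\le a-a^*$. Finally,

$$
g_{\bar e}(a_e-a_e^*)\le C\gamma\,b_{\bar e}(b_e-a_e^*)\le C\gamma\,(b_eb_{\bar e}-a_e^*a_{\bar e}^*).
$$

The claim follows from (5) and Fact 1. ∎

To prove Theorem 2, take $h^+=h$. If $v=\max_ea_e/b_e$ exceeded $1$, then

$$
(1-\gamma)a\le T(a)\le vT(b)\le(1-2\gamma)vb,
$$

which fails at the maximizing edge. So $a\le b$ and $g(a)\le\gamma b\le k$, and Lemma 3(b) applies. ∎

## C. Proof of Theorem 3

**Normalization.** Put

$$
t_{ji}=\sqrt{\mu_i}\,a_{ji},\qquad \vartheta_{ij}=\sqrt{w_{ij}w_{ji}},\qquad s_{ij}=t_{ij}/\vartheta_{ij},\qquad \rho_{ji}=t_{ji}/s_{ij}.
$$

Since $w\le e^{2g}\theta$, for small $\tau$ we have $\vartheta\le\vartheta_0$, where $\vartheta_0<1$ depends only on $\lambda$. The definitions and the bound $wu\le a$ give

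$$
\pi_{ji}=t_{ji}s_{ij},\qquad \rho_{ij}\rho_{ji}\le\vartheta_0^2,\qquad s_{ij}\ge\sqrt{\mu_i}\,h_i+\sum_{k\in\partial i\setminus j}t_{ki}.\tag{6}
$$

Let $M_i=\max\{\sqrt{\mu_i}\,h_i,\ \max_kt_{ki}\}$. Then $c\varepsilon\le M_i\le C$, so $|\log M_i|\le D$ for some $D$ with $1\le D\le C\Lambda$. Set

$$
\vartheta_1=\vartheta_0^{1/3},\qquad \delta=\frac{1-\vartheta_1}{18},\qquad x_i=\frac\delta D\Big(2+\frac{\log M_i}{D}\Big)\in\Big[\frac\delta D,\frac{3\delta}D\Big].
$$

Let $R\alpha=-\alpha$ and $y_{ki}=t_{ki}\alpha_{ki}$. By (3),

$$
\langle\alpha,P\alpha\rangle=\sum_iQ_i,\qquad Q_i=\sum_ky_{ki}^2-\Big(\sum_ky_{ki}\Big)^2.
$$

We will choose weights $\omega_{ki}\ge0$ with $Q_i\le\sum_k\omega_{ki}y_{ki}^2$. With $r_e=\omega_e\rho_e$, this gives

$$
\langle\alpha,P\alpha\rangle\le\sum_e\tfrac12(r_e+r_{\bar e})\pi_e\alpha_e^2.
$$

For the first claim it then suffices to show $r_e+r_{\bar e}\le2-c/D^2$ on every edge.

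**Choice of weights.** Call $j$ *dominant* at $i$ if $z:=t_{ji}/(1+x_i)$ exceeds $v:=\sum_{k\ne j}t_{ki}$. At most one neighbor is dominant. If there is none, take $\omega_{ki}=1$ for all $k$.

If $j$ is dominant, take $\omega_{ji}=v/z$, and $\omega_{ki}=1+(z-v)/t_{ki}$ for $k\ne j$. To see that this is valid, write $y_{ji}=\sum_ky_{ki}-\sum_{k\ne j}y_{ki}$. Cauchy–Schwarz gives

$$
y_{ji}^2\le\frac z{z-v}\Big(\sum_ky_{ki}\Big)^2+z\sum_{k\ne j}\frac{y_{ki}^2}{t_{ki}}.
$$

Multiplying by $(z-v)/z$ and rearranging yields $Q_i\le\sum_k\omega_{ki}y_{ki}^2$.

By (6), each incoming edge $(k,i)$ has one of two types.

- **Type I:** $i$ has no dominant neighbor, or $k$ is dominant. Then $r_{ki}\le\min\{\rho_{ki},\,1+x_i\}$.
- **Type II:** another neighbor $j$ is dominant. Then $r_{ki}=(t_{ki}+z-v)/s_{ik}\le z/s_{ik}$. Since $s_{ik}\ge t_{ji}$ and $z\le M_i$, we get $r_{ki}\le\min\{1/(1+x_i),\ \vartheta_0M_i/t_{ik}\}$.

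**Summing the two directions.** If both directions have type I, one of the two values of $\rho$ is at most $\vartheta_0$. The sum is then at most $1+3\delta+\vartheta_0$. If both have type II, the sum is at most $2/(1+\delta/D)$.

Suppose now that $(j,i)$ has type I and $(i,j)$ has type II. If $r_{ji}\le\vartheta_1$, the sum is at most $1+\vartheta_1$. Otherwise $\rho_{ji}>\vartheta_1$, and (6) gives $t_{ji}\ge\vartheta_1M_i$. Two cases remain.

- If $M_j\le M_i/\vartheta_1$, then $r_{ij}\le\vartheta_0/\vartheta_1^2=\vartheta_1$. The sum is at most $1+3\delta+\vartheta_1$.
- If $M_j>M_i/\vartheta_1$, then $x_j-x_i\ge\delta\log(1/\vartheta_1)/D^2\ge18\delta^2/D^2$. The sum is at most $2+x_i-x_j+x_j^2\le2-9\delta^2/D^2$.

In every case $r_e+r_{\bar e}\le2-c/D^2$. Hence $\|\alpha\|\le C\Lambda\|\alpha\|_S$.

**The skew part.** Write $\phi=\phi_++\phi_-$ with $R\phi_\pm=\pm\phi_\pm$, and similarly for $\psi$. Since $RS=SR$, this decomposition is $S$-orthogonal. Since $RA=-AR$ and $A$ is skew,

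$$
\langle\psi,A\phi\rangle=\langle\psi_-,A\phi_+\rangle-\langle A\psi_+,\phi_-\rangle.
$$

Lemma 2(c) gives $\|A\xi\|\le\sqrt2\|\xi\|_S$ for every $\xi$. Applying the first claim to $\psi_-$ and $\phi_-$ completes the proof. ∎

## D. Proof of Theorem 1

We show that after $s$ stages the remaining edges satisfy

$$
g\le\tau J,\qquad m=g-\gamma a\ge\tfrac\tau4(1-2\eta)^sJ.\tag{7}
$$

With $K_1=O(\Lambda)$, this gives $m\ge\varepsilon^{C_1}J$ throughout, for a constant $C_1$. It also gives $c\varepsilon J\le a\le2J$ and $c\varepsilon^2J\le\pi\le CJ$.

**Step 1: Initialization.** Let $r=\tau J/2$, and let $a^\circ$ solve $g(a^\circ)=r$. The iterates of $a\leftarrow T(a)+r$ decrease and stay above $a^\circ$. Hence $r\le g(a)\le r+a-a^\circ$.

If $a\le(1+x)a^\circ$, then concavity and $r\ge\tau a^\circ/4$ give

$$
T(a)+r\le(1+x)a^\circ-xr\le\big(1+(1-\tau/4)x\big)a^\circ.
$$

Initially we may take $x=2/\tau$. After $K_0=O(1)$ rounds we have $x\le\tau/4$, so $\tau J/2\le g\le\tau J$. This gives (7) for $s=0$, since $\gamma\le\tau/8$.

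**Step 2: The inner loops.** Consider a stage that starts with (7). Let $a'$ solve $g(a')=g-\eta m$. Since $(1-\eta)g\le g-\eta m\le g$, Lemma 1 gives $(1-\eta)a\le a'\le a$. So $\phi^*=1-a'/a$ lies in $[0,\eta]$ and satisfies $\mathcal G(\phi^*)=\eta m/a$.

Write $\mathcal G=I-P+\mathcal N$, and let $\xi=\phi-\phi^*$. By the mean value theorem,

$$
\big(\mathcal N(\phi)-\mathcal N(\phi^*)\big)_e=\big(1-F'_e(v_e)/w_e\big)\big(P(\bar\phi-\phi^*)\big)_e
$$

for some $v_e\in[(1-\eta)u_e,u_e]$. By (2) and Lemma 2(a), the first factor has absolute value at most $C(\eta u_e^2+g_e)\le C(\eta+\tau^{1/3})\kappa_e$. Also $|\bar\phi-\phi^*|\le|\xi|$. Since $\kappa\le C$, Lemma 2(c) gives

$$
\|\sqrt\kappa\,P|\xi|\|\le\|\sqrt\kappa\,\xi\|+C\|(I-P)|\xi|\|\le C\|\xi\|_S.
$$

We can therefore fix $\eta$ and $\tau$ so small that, for all $\psi$,

$$
|\langle\psi,\mathcal N(\phi)-\mathcal N(\phi^*)\rangle|\le\tfrac14\|\psi\|_S\|\xi\|_S.
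$$

Let $r=\mathcal G(\phi)-\mathcal G(\phi^*)$, as in the algorithm. The last bound and Theorem 3 give, for a suitable $L=C\Lambda\ge1$,

$$
\langle\xi,r\rangle\ge\tfrac34\|\xi\|_S^2,\qquad \|S^{-1}r\|_S\le L\|\xi\|_S.\tag{8}
$$

Since $\kappa\ge\gamma$, the spectrum of $S$ lies in $[c_0\gamma,2]$ for a constant $c_0$. Put $\nu=\sqrt{c_0\gamma/2}$ and $\beta=(1-\nu)/(1+\nu)$. The momentum loop is then Nesterov's constant-momentum method for $\frac12\langle x,Sx\rangle-\langle r,x\rangle$, started at zero. Its standard bound (Nesterov, 2004, Section 2.2.1) gives

$$
\|x-S^{-1}r\|_S^2\le2(1-\nu)^{K_3}\|S^{-1}r\|_S^2.
$$

With $K_3=O(\gamma^{-1/2}\log L)$, this makes $\|x-S^{-1}r\|_S\le\|S^{-1}r\|_S/(4L)$. Then (8) yields $\langle\xi,Sx\rangle\ge\frac12\|\xi\|_S^2$ and $\|x\|_S\le2L\|\xi\|_S$. Hence

$$
\|\xi-x/(8L^2)\|_S^2\le\big(1-1/(16L^2)\big)\|\xi\|_S^2.
$$

Initially $\|\xi\|_S^2\le2\sum_e\pi_e\le Cn$. So for any fixed $C_2$, a choice $K_2=O(\Lambda^3)$ gives $\|\xi\|_S^2\le\varepsilon^{C_2}n$.

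**Step 3: The safeguard.** Let $a^{\rm new}=a(1-\bar\phi)\le a$. Since $F'\le J$, $w\ge cJ$ and $a\le2J$,

$$
|g(a^{\rm new})-g(a')|\le CJ\,(|\xi|+P|\xi|).
$$

On a directed edge that fails the test, the left side exceeds $\eta\varepsilon^{C_1}J_e/2$. Using $J\le C\varepsilon^{-2}\pi$ and $\|P\|\le1$, we obtain

$$
\sum_{e\text{ fails}}J_e\le C\varepsilon^{-2C_1-2}\|\xi\|^2\le C\varepsilon^{-2C_1-3}\|\xi\|_S^2\le\varepsilon^4n
$$

for $C_2$ large. The total coupling $W$ of the edges frozen in all stages is therefore at most $K_1\varepsilon^4n\le\varepsilon^3n$.

On the edges that are kept,

$$
g-\tfrac32\eta m\le g(a^{\rm new})\le g-\tfrac12\eta m.\tag{9}
$$

Freezing does not change these residuals. Together with $a^{\rm new}\le a$, this proves (7) for the next stage.

**Step 4: Progress of the accepted sequence.** Let $E'$ be the set of edges that are never frozen. For the analysis only, define $h_i^+$ as the original field plus $\varepsilon$ plus $2\sum_{j:\,ij\in E\setminus E'}J_{ij}$. Let $T^+$, $b$ and $k$ be as in Lemma 3, on the graph $(V,E')$ with fields $h^+$.

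All messages, frozen or not, are at most $2J$. So at every stage, $a-T^+(a)\le g$ on $E'$. If $g\le vk$ on $E'$ with $v\ge1$, Lemma 1 gives $a\le vb$ there. Then (9) and $2\gamma b\le k$ give

$$
g(a^{\rm new})\le(1-\tfrac\eta2)g+\tfrac\eta2\gamma a\le(1-\tfrac\eta4)vk.
$$

Since $k\ge c\gamma\varepsilon J$, we can start with $v=C/(\gamma\varepsilon)$. This value does not depend on $E'$. After $K_1=O(\Lambda)$ stages we have $0\le g\le k$ and $a\le b$ on $E'$.

Let $h'$ be the fields of the final model, and write $\Phi'$ and $\Psi'$ for its objective and dual value. We have $\varepsilon\le h'\le h^+\le C$ and $\sum_i(h_i^+-h'_i)\le4W$. Therefore

$$
\sum_i\big((h_i^+-h_i')/h_i'\big)^2\le C\varepsilon^{-2}W\le C\gamma^2n.
$$

Lemma 3(b) now gives $\max\Phi'-\Psi'(a)\le C\varepsilon n$.

**Step 5: The output.** On $E'$, each $q_{ij}$ has total mass one and marginals $p_i$ and $p_j$. The entries of $p_{ij}$ are at least $c$, and the correction is at most $g_{ij}+g_{ji}$. So $q_{ij}\ge0$ for small $\tau$. Bounding KL by the $\chi^2$-divergence gives $\mathrm{KL}(q_{ij}\|p_{ij})\le C(g_{ij}^2+g_{ji}^2)$. Since $g\le k\le C\gamma J$, identity (1) yields

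$$
\Phi'(q)\ge\Psi'(a)-C\gamma^2n.
$$

It remains to return to the original model. The fields changed by at most $\varepsilon n+4W$ in $\ell_1$, and the deleted couplings sum to $W$. Mutual information is nonnegative, so $\Phi^*\le\max\Phi'+\varepsilon n+5W$. It vanishes for our $q$ on frozen edges, so $\Phi(q)\ge\Phi'(q)-\varepsilon n-5W$. Hence $\Phi^*-\Phi(q)\le C\varepsilon n$.

Each evaluation of $T$, $P$ or $R$ takes $O(1)$ rounds and $O(n+|E|)$ operations. The inner product is never computed. The total number of rounds is $O(K_0+K_1K_2K_3)=O(\varepsilon^{-1/4}\Lambda^5)$. ∎

## E. Proof of Theorem 4

Let $\ell=2t+6$. Write $\mathsf L_\ell$ for the ladder with $\ell$ rungs and $\mathsf C_\ell$ for the circular ladder with $\ell$ rungs. Consider

$$
G=\mathsf L_{2\ell},\qquad G'=\mathsf L_\ell\sqcup\mathsf C_\ell.
$$

Both graphs have $n=4\ell$ vertices and $6\ell-2$ edges. They also have the same multiset of rooted radius-$t$ balls, since no ball sees both ends of a ladder or wraps around $\mathsf C_\ell$.

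Set $h=0$ and $\omega=1/(2\ell)$. Give every edge the same $\theta\in(0.5,0.6)$, chosen to solve

$$
(2\theta-1)(1-\theta)=2\theta(1-\cos\omega).\tag{10}
$$

A solution exists by the intermediate value theorem. It satisfies $\zeta:=2\theta-1\ge c\,\omega^2$, and the width is less than 3. On both graphs,

$$
\Psi(0)=n\log2+(6\ell-2)\log\cosh J.
$$

**The open ladders.** On the infinite ladder, let $x_i=\cos(\omega(k-\ell))$ for both vertices $i$ of rung $k$, and let $d_{ij}=x_i-\theta x_j$. On rungs $0,\dots,2\ell+1$ we have $x_i\ge0.8$, so $d>0$ there. By (10),

$$
d_{ij}-\theta\sum_{k\in\partial i\setminus j}d_{ki}=x_i\big(1+2\theta^2-\theta(1+2\cos\omega)\big)=0.
$$

Restricting to rungs $1,\dots,2\ell$, or to rungs $1,\dots,\ell$, only removes positive terms from the sum. So $\theta\sum_{k\in\partial i\setminus j}d_{ki}\le d_{ij}$ on $\mathsf L_{2\ell}$ and on $\mathsf L_\ell$.

Suppose that one of these graphs had a nonzero fixed point $a\ge0$. Let $v=\max_ea_e/d_e$. At a maximizing edge, $a_e=F(u_e)<\theta u_e\le vd_e$, a contradiction. By Fact 1, $\Phi^*=\Psi(0)$ on both open ladders.

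**The circular ladder.** Give every directed edge of $\mathsf C_\ell$ the same message $x$. The residual is $x-F(2x)$, and $F(2x)-x\ge\zeta x-Cx^3$. By concavity, there is a fixed point $x^*\ge c\sqrt\zeta$, and the residual is nonpositive on $[0,x^*]$. On this interval, (4) gives

$$
\frac{d\Psi}{dx}\ge c\ell\,(F(2x)-x)\ge0.
$$

Integrating over $[0,c\sqrt\zeta]$ shows that $\Psi(x^*)\ge\Psi(0)+c\ell\zeta^2$. The beliefs at $x^*$ are pseudomarginals with value $\Psi(x^*)$. Since $\Phi^*$ is additive over components,

$$
\Phi^*(G')-\Phi^*(G)\ge c\ell\zeta^2\ge cn/t^4.
$$

**Indistinguishability.** Assign the identifiers by a uniformly random permutation. The expected output of a vertex then depends only on the isomorphism type of its rooted ball. So the expected estimate is the same on $G$ and $G'$. On one of the two graphs, the expected error is at least half of $\Phi^*(G')-\Phi^*(G)$. Some fixed assignment of identifiers has at least that expected error. ∎
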